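# Fair Matroid Selection by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem, Hajiaghayi, and Mittal showed that the elements of an unknown matroid of arboricity $\alpha$ and rank $k$ can be selected online, in adversarial order, so that each is accepted with probability at least $1/\lceil \alpha(\ln k+1)\rceil$. They also showed that only polylogarithmic factors are lost when the algorithm is told nothing in advance. We derive both statements from one short induction, whose step is that deleting a basis lowers a sum of harmonic numbers by at least $1$. A single algorithm covers both cases, and only the distribution of its one random choice changes. The proof starts from the matroid axioms, gives the slightly better fairness $\lfloor \alpha H_k\rfloor$, where $H_k$ is the $k$-th harmonic number, and extends to $p$-matchoids.

## 1 Introduction

In the *matroid secretary problem* of Babaioff, Immorlica, and Kleinberg [BIK07], the weighted elements of a matroid[^1] appear in random order, and an algorithm tries to collect a heavy independent set through irrevocable decisions. Singla [Sin26] recently obtained a constant competitive ratio, and Huang [Hua26] obtained the optimal one. These guarantees promise nothing to an element outside the optimal solution.

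The *fair matroid selection* problem of Banihashem, Hajiaghayi, and Mittal [BHM25] asks for a promise to every element. There are no weights, and an algorithm is *$f$-fair* if its output is always independent and contains each element with probability at least $1/f$. Their main theorem compares online fairness with the *arboricity* $\alpha$, the least number of independent sets that partition the ground set. This paper gives a simpler proof of that theorem.

[^1]: A matroid $M=(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I$ of *independent* subsets of $E$. The family is closed under taking subsets and satisfies the *exchange axiom*: an independent set can be enlarged by some element of any larger independent set. Hence every maximal independent set, or *basis*, has maximum size. This size is the *rank*.

### 1.1 Our contributions

We prove both parts of the following result, which is Theorem 2 of [BHM25], stated formally there as Theorem 10 and Corollary 2.[^2]

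**Theorem 1** ([BHM25])**.** *For a matroid of arboricity $\alpha$ and rank $k$, let $m=\lceil\alpha(\ln k+1)\rceil$. Adversarial order fair matroid selection has an $m$-fair algorithm that is told only $m$. It also has an algorithm that is told nothing and has fairness $O(m\log^2(m+1))=\tilde O(\alpha\log k)$.*

We obtain this as Theorem 3 and Corollary 1. Following [BHM25], we color the elements by first-fit and accept one random color class. We simplify the argument in two places.

The first is the count of colors. The analysis in [BHM25] uses one induction to show that the uncolored set shrinks geometrically, a second to handle its last $\alpha$ elements, and an estimate with logarithms and ceilings to join the two phases. We prove instead that if independent sets $I_1,\dots,I_\alpha$ partition the ground set, then no color exceeds $H_{|I_1|}+\dots+H_{|I_\alpha|}$. In this form the bound is its own induction hypothesis, and there is only one phase.

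The second is the removal of prior knowledge. In [BHM25] this is a separate reduction. It mixes algorithms over all guesses for $m$, aborts when a guess fails, and is analyzed with two telescoping sums and an integral. First-fit never consults $m$, so we guess nothing and draw the color directly from a fixed distribution on the positive integers.

The closest earlier argument is the classical analysis of greedy set cover [Joh74, Lov75, Chv79], which also implies that first-fit uses at most $\alpha H_k$ colors. We do not claim this bound as new. Its usual proof assigns a price to every element, sorts each optimal set by covering time, bounds the prices in that order, and counts the total price in two ways. Our induction condenses that accounting so that the prices, the sorting, and the double count are not needed. The saving over that route is modest, while the saving over [BHM25] is most of the proof.

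The same induction recovers the matchoid theorem of [BHM25].

**Theorem 2** ([BHM25])**.** *Both guarantees of Theorem 1 in terms of $m$ hold for $p$-matchoids with $m=\lceil\beta(p\ln k+1)\rceil$, where $\beta$ is the optimal offline fairness and $k$ is the largest size of a feasible set.*

We obtain this from Theorem 4 in Appendix B.

**Map of the paper.** Section 2 fixes notation. Section 3 describes the model, the algorithm, and its guarantees. Appendix A discusses related work, and Appendix B treats matchoids. The complete proof of Theorem 1 is in Appendix C.1 and depends on no other appendix.

[^2]: The introduction of [BHM25] names only $\alpha$ as prior knowledge, but Theorem 10 and Algorithm 1 there are given the integer $\lceil\alpha(\ln k+1)\rceil$. We make the same assumption as that formal statement, and do not claim this exact fairness from $\alpha$ alone.

## 2 Fairness and Arboricity

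An element that belongs to no independent set can never be accepted, so we assume that all singletons are independent. We also assume that the input is nonempty.

**Definition 1.** *The* arboricity *of a matroid $M=(E,\mathcal I)$ is the least $\alpha$ for which $E$ is a disjoint union of $\alpha$ independent sets.*

An offline algorithm can be $\alpha$-fair by returning a uniformly random part of such a partition. Online, the partition is unavailable, and it will appear only in the analysis.

We write $H_s=1+\frac12+\dots+\frac1s$, with $H_0=0$. We use two standard facts: $H_s\le \ln s+1$ for $s\ge1$, and $H_s\to\infty$.

## 3 Adversarial Order Fair Matroid Selection

An adversary fixes a matroid and an order of its elements before the algorithm makes any random choice. Each element must be accepted or rejected when it arrives. The algorithm may test the independence of any set of elements that have already arrived. In the terminology of [BHM25], an algorithm is *$m$-knowing* if it receives the number $m$ beforehand, and *totally oblivious* if it receives nothing, not even $|E|$.

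### 3.1 General matroids

The algorithm has one parameter, a probability distribution $q=(q_1,q_2,\dots)$ on the positive integers.

---

**Algorithm 1:** First-fit with a random color.

Draw $r$ with $\Pr[r=j]=q_j$. All color classes $A_1,A_2,\dots$ start empty.

**for** each arriving element $e$ **do**

1. Let $c(e)$ be the least $j\ge1$ for which $A_j\cup\{e\}$ is independent.
2. Add $e$ to $A_{c(e)}$.
3. Accept $e$ if and only if $c(e)=r$.

---

We call $c(e)$ the *color* of $e$, and steps 1 and 2 *first-fit*. The color always exists, because some class is still empty. The guarantees of the algorithm are as follows.

**Theorem 3.** *Suppose that $q_1\ge q_2\ge\cdots$. On a matroid of arboricity $\alpha$ and rank $k$, Algorithm 1 outputs an independent set. For every integer $m\ge\lfloor\alpha H_k\rfloor$, it accepts each element with probability at least $q_m$.*

**Corollary 1.** *Let $m=\lceil\alpha(\ln k+1)\rceil$, or more generally let $m$ be any integer with $m\ge\lfloor\alpha H_k\rfloor$.*

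1. *With $q$ uniform on $\{1,\dots,m\}$, Algorithm 1 is $m$-knowing and $m$-fair.*
2. *With $q_j=1/H_j-1/H_{j+1}$, Algorithm 1 is totally oblivious and $(m+1)H_mH_{m+1}$-fair.*

The idea behind the analysis is to write out the sum $H_{|I_1|}+\dots+H_{|I_\alpha|}$ of an optimal partition as unit fractions, one for each element. The first color class $B$ is a basis, so no denominator exceeds $|B|$. Deleting $B$ removes one color and $|B|$ fractions, which are together worth at least $1$.

The proofs of Theorem 3 and Corollary 1 appear in Appendix C.1. Appendix C.2 shows that first-fit can use exactly $\alpha H_k$ colors, so the factor $H_k$ is the best possible for this coloring.

## A Further Related Work

**Matroid coloring.** Edmonds [Edm65] characterized the arboricity by a min-max formula, which our proof does not need. Faigle, Kern, and Turán [FKT89] studied first-fit and online algorithms for matroid partitioning. Hathcock et al. [HJP+24] consider the variant in which the number of colors is fixed and the aim is to color as many elements as possible. The use of coloring for fair selection is due to [BHM25], as is the use of a slowly converging series to dispense with prior knowledge.

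**Set cover and harmonic sums.** Each first-fit class is a largest independent set among the elements outside the earlier classes. First-fit is therefore a run of greedy set cover, which is why the results of [Joh74, Lov75, Chv79] apply to it. Our comparison with a random feasible set in Appendix B corresponds to Lovász's comparison with a fractional cover. Sums of harmonic numbers are familiar as Rosenthal's potential [Ros73], which Gupta, Lee, and Li [GLL23] use to guide a local search for set cover. Here the sum is evaluated on what remains of the optimal partition.

## B Fair Matchoid Selection

A *$p$-matchoid* on $E$ is a collection of matroids $M_t$ on subsets $E_t\subseteq E$, with each element lying in at most $p$ of the sets $E_t$. A set is *feasible* if its intersection with each $E_t$ is independent in $M_t$. We assume that singletons are feasible. By adding one matroid with all sets independent, we may also assume that every element lies in some $E_t$.

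Let $k$ be the largest size of a feasible set. Let $\beta$ be the least number for which some random feasible set $I$ contains each element with probability at least $1/\beta$. The minimum exists by compactness, and we fix such an $I$. We run Algorithm 1 with "feasible" in place of "independent".

**Theorem 4.** *Let $g(s)=\sum_{i=1}^s 1/\lceil i/p\rceil$. Theorem 3 holds for $p$-matchoids with $\beta g(k)$ in place of $\alpha H_k$.*

*Proof.* We show by induction on $|S|$ that first-fit, run on a set $S\subseteq E$ in any order, uses no color larger than $\beta\,\mathbb E[g(|I\cap S|)]$. This is trivial for $S=\emptyset$. Otherwise let $B$ be the first color class, which is a nonempty maximal feasible subset of $S$.

By maximality, every element of $S$ lies in the span of $B\cap E_t$ in some matroid $M_t$. A feasible set has at most $|B\cap E_t|$ elements in that span. Hence $|I\cap S|\le\sum_t|B\cap E_t|\le p|B|$. Every term of $g(|I\cap S|)$ is therefore at least $1/|B|$, and so
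$$g(|I\cap S|)-g(|I\cap(S\setminus B)|)\ \ge\ \frac{|I\cap B|}{|B|}.$$
The right side has expectation at least $1/\beta$. Deleting $B$ thus lowers the claimed bound by at least $1$. It also lowers every remaining color by exactly $1$, which completes the induction.

Taking $S=E$ gives $c(e)\le\lfloor\beta g(k)\rfloor\le m$ for every $e$. The output $A_r$ is feasible and contains $e$ with probability $q_{c(e)}\ge q_m$. $\square$

Since $g(k)\le 1+\sum_{i=2}^k p/i\le 1+p\ln k$, the two distributions of Corollary 1 give Theorem 2.

## C Omitted proofs

### C.1 Analysis of Algorithm 1

*Proof of Theorem 3.* We first bound the colors.

**Lemma 1.** *Let the ground set $E$ of a matroid be the disjoint union of independent sets $I_1,\dots,I_\alpha$, some of which may be empty. For any arrival order, the largest color $N$ used by first-fit satisfies*
$$N\le H_{|I_1|}+\dots+H_{|I_\alpha|}.$$

*Proof.* We use induction on $|E|$, with $N=0$ when $E$ is empty. Otherwise let $B\ne\emptyset$ be the set of elements of color $1$. Every other element formed a dependent set with part of $B$ when it arrived, so $B$ is a maximal independent set. By the exchange axiom, $|I_i|\le|B|$ for all $i$. Thus every term of $H_{|I_i|}$ is at least $1/|B|$.

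The colors $2,3,\dots$ are assigned by running first-fit on $E\setminus B$ and adding $1$. That run has largest color $N-1$, and the independent sets $I_i\setminus B$ partition its input. Using the induction hypothesis in the second step,
$$\sum_i H_{|I_i|}\ \ge\ \sum_i H_{|I_i\setminus B|}+\sum_i\frac{|I_i\cap B|}{|B|}\ \ge\ (N-1)+1. \qquad\square$$

Independent sets have at most $k$ elements, so Lemma 1 gives $c(e)\le\lfloor\alpha H_k\rfloor\le m$ for every $e$. The output $A_r$ is independent by construction. The coloring does not depend on $r$, so $e$ is accepted with probability $q_{c(e)}\ge q_m$. $\square$

*Proof of Corollary 1.* The choice $m=\lceil\alpha(\ln k+1)\rceil$ is allowed because $H_k\le\ln k+1$. The uniform distribution on $\{1,\dots,m\}$ is nonincreasing and has $q_m=1/m$, so Theorem 3 gives the first part.

For the second part, the numbers
$$q_j=\frac1{H_j}-\frac1{H_{j+1}}=\frac1{(j+1)H_jH_{j+1}}$$
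are decreasing, sum to $1/H_1=1$, and do not depend on the matroid. Theorem 3 gives fairness $(m+1)H_mH_{m+1}=O(m\log^2(m+1))$. This also completes the proof of Theorem 1. $\square$

More generally, [BHM25] obtain fairness $h(m)$ without prior knowledge for every positive nondecreasing $h$ with $\sum_j 1/h(j)\le1$. This too follows from Theorem 3, by taking $q_j$ proportional to $1/h(j)$.

### C.2 Tightness of the coloring bound

The following example is a linear-algebra version of Johnson's tight instance for greedy set cover [Joh74]. It is not needed for Theorem 1.

**Lemma 2.** *If $\alpha$ is divisible by each of $1,\dots,k$, then first-fit uses exactly $\alpha H_k$ colors on some ordering of some matroid of rank $k$ and arboricity $\alpha$.*

*Proof.* For $1\le s\le k$ and $1\le t\le\alpha$, represent an element $(s,t)$ by the vector $(1,t,\dots,t^{s-1},0,\dots,0)\in\mathbb R^k$. For fixed $t$, these vectors form a triangular matrix with nonzero diagonal. The ground set is therefore a disjoint union of $\alpha$ bases, so the rank is $k$ and the arboricity is $\alpha$.

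Present the elements in blocks $s=k,k-1,\dots,1$. By the Vandermonde determinant, any $s$ elements of block $s$ form a basis of $\mathbb R^s\times\{0\}^{k-s}$. This subspace contains block $s$ and all later blocks. Inductively, block $s$ fills exactly $\alpha/s$ new classes, none of which admits a later element. The total is $\sum_{s=1}^k\alpha/s=\alpha H_k$. $\square$
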